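\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Decaying Noise Floor of Cross-Correlation Periodograms in Independent White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a short proof of a theorem of Magsino on the cross-correlation periodogram. The theorem concerns white Gaussian noise of variance $\sigma^2$, cut into $M\geq 3$ windows, at a Fourier frequency other than zero and Nyquist. It states that the estimator has mean zero, variance $\sigma^4/(2M)$, and expected magnitude at most $\sigma^2/\sqrt{2M}$. We observe that the estimator is an average of $2M$ orthogonal complex random variables of norm $\sigma^2$, so that its variance is given by the Pythagorean theorem. The proof needs no lemmas and no Gaussian moment formula. It applies to all independent real noise samples with mean zero and common finite variance. Under the same assumptions, when a signal that repeats in every window is added, we find the exact variance and show that the absolute value of the estimator has bias at most $\sigma^2/\sqrt{2M}$.
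\end{abstract}

\maketitle

\section{Introduction}\label{intro}
In \cite{Magsino2026} Magsino analyzed the cross-correlation periodogram (CCP), a spectral estimator based on an idea of Nelson \cite{Nelson1993}. Bartlett's method \cite{Bartlett1950} multiplies the Fourier transform of each time window by its own conjugate, which leaves a noise floor of $\sigma^2$ however many windows are averaged. The CCP uses the conjugate from the next window instead. The main theorem of \cite{Magsino2026} shows that for white Gaussian noise and $M\geq3$ windows, away from the zero and Nyquist frequencies, this lowers the floor to at most $\sigma^2/\sqrt{2M}$.

The proof in \cite{Magsino2026}, which is the only earlier proof of the full statement that we know, rests on three lemmas. The first evaluates mixed fourth moments of the noise samples by Isserlis' theorem \cite{Isserlis1918}. The second evaluates a double sum of cosines. The third splits the Fourier coefficients into real and imaginary parts, recombines them by trigonometric identities, and computes a covariance as a sum over four time indices.

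Related variances appear in the literature on cross-spectra. For two independent Gaussian channels of unit power, Rubiola and Vernotte \cite[Section 6]{Rubiola2010} expand in real and imaginary parts and find that the real part of the cross-spectrum, averaged over $m$ records, has variance $1/(2m)$. Their summands are independent, whereas consecutive summands of the CCP share a window. Baudiquez, Lantz, Rubiola and Vernotte \cite{Baudiquez2022} average over all pairs among several Gaussian channels, which on pure noise agrees with the CCP when $M=3$. The CCP is also a circular serial covariance, so in the Gaussian case one could diagonalize it as in Anderson \cite{Anderson1942}. That route requires a second Fourier transform, the unitary invariance of the Gaussian law, and a sum over the eigenvalues.

Our contribution is a proof that avoids these computations. We write each real part as $(z+z^*)/2$ and treat $z$ and $z^*$ as separate summands. The resulting $2M$ summands are orthogonal, and the constant $2M$ in the theorem is just their number. A single check accounts both for the absence of correlation between different pairs of windows and for the factor $1/2$ gained by taking the real part.

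The ingredients are classical. Orthogonality of products of independent centered variables underlies the variance formulas for $U$-statistics of Hoeffding \cite{Hoeffding1948} and Blom \cite{Blom1976}. The property $\E(N^2)=0$ of a centered complex variable is called properness by Neeser and Massey \cite{Neeser1993}. From \cite{Magsino2026} we keep the plan of adding up uncorrelated terms, one geometric sum, and the final passage from the second moment to the first.

Section~\ref{setup} fixes the notation. Section~\ref{noise} contains the whole proof, and Section~\ref{periodic} applies it to periodic signals. Section~\ref{discussion} discusses the hypotheses and the simulations reported in \cite{Magsino2026}.

\section{Setup and Preliminaries}\label{setup}
\subsection{Model and Notation}\label{model}
We follow the notation of \cite{Magsino2026}. The data consist of $M$ windows of $L$ samples,
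\begin{equation}
y(t)=x(t)+n(t),\qquad t=0,\dots,LM-1,
\end{equation}
where $x$ is deterministic and $L$-periodic and $n$ is real-valued noise. As in \cite[Section 3.1]{Magsino2026}, we fix a frequency $f\in\{0,\dots,L-1\}$ with $f\neq0,L/2$. Then $\omega=e^{-2\pi i f/L}$ satisfies $\omega^L=1$ and $\omega^2\neq1$. The normalized Fourier coefficient of the $m$-th window is $Y_m=X+N_m$, where
\begin{equation}
X=\frac{1}{\sqrt L}\sum_{t=0}^{L-1}x(t)\,\omega^t,\qquad
N_m=\frac{1}{\sqrt L}\sum_{t=0}^{L-1}n(mL+t)\,\omega^t,\qquad m=0,\dots,M-1.
\end{equation}
A star denotes complex conjugation. Square-integrable complex random variables $U$ and $V$ are \emph{orthogonal} if $\E(UV^*)=0$.

\subsection{Cross-Correlation Periodogram}
With window indices read modulo $M$, the CCP is
\begin{equation}\label{def}
P_y=\frac1M\sum_{m=0}^{M-1}\mathrm{Re}(Y_mY_{m+1}^*)
=\frac1{2M}\sum_{m=0}^{M-1}\bigl(Y_mY_{m+1}^*+Y_{m+1}Y_m^*\bigr).
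\end{equation}
We write $P_n$ for its value on the noise alone, that is, with $N_m$ in place of $Y_m$.

\section{Statistical Analysis of the Estimator}
\subsection{Analysis on White Noise}\label{noise}
For i.i.d.\ Gaussian noise, the following is \cite[Theorem 1]{Magsino2026}.

\begin{thm}\label{main}
Let the $n(t)$ be independent real random variables with mean zero and variance $\sigma^2<\infty$. If $M\geq3$ and $f\neq0,L/2$, then
\begin{itemize}
\item[a.] $\displaystyle \E(P_n)=0$,
\item[b.] $\displaystyle \Var(P_n)=\frac{\sigma^4}{2M}$,
\item[c.] $\displaystyle \E|P_n|\leq\frac{\sigma^2}{\sqrt{2M}}$.
\end{itemize}
\end{thm}

\begin{proof}
The $N_m$ are independent because the windows are disjoint. Since $\E(n(s)n(t))=\sigma^2\delta_{st}$ and $\omega^2$ is an $L$-th root of unity other than $1$,
\begin{equation}\label{moments}
\E(N_m)=0,\qquad \E|N_m|^2=\sigma^2,\qquad
\E(N_m^2)=\frac{\sigma^2}{L}\sum_{t=0}^{L-1}\omega^{2t}=0.
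\end{equation}

By \eqref{def}, $P_n$ is the average of the products $N_jN_k^*$ over the ordered pairs $(j,k)$ with $k=j\pm1$. As $M\geq3$, these are $2M$ distinct pairs, each with $j\neq k$. By independence, each product has mean zero and $\E|N_jN_k^*|^2=\sigma^4$. In particular, (a) holds.

The products belonging to distinct pairs $(j,k)$ and $(p,q)$ are orthogonal:
\begin{equation}\label{orth}
\E(N_jN_k^*N_p^*N_q)=0.
\end{equation}
Indeed, this expectation factors over the windows, each of which occurs at most twice. If $j\neq p$, then window $j$ occurs only without a star, so its factor is $\E(N_j)$ or $\E(N_j^2)$. If $k\neq q$, then window $k$ occurs only with a star, so its factor is the conjugate of $\E(N_k)$ or $\E(N_k^2)$. All of these vanish by \eqref{moments}.

The Pythagorean theorem now gives
\begin{equation}
\E(P_n^2)=\frac{2M\sigma^4}{(2M)^2}=\frac{\sigma^4}{2M}.
\end{equation}
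This is (b), and (c) follows from $(\E|P_n|)^2\leq\E(P_n^2)$.
\end{proof}

\subsection{Analysis on Periodic Signals}\label{periodic}
A periodic signal only adds further orthogonal terms. Part (a) below is due to Magsino for i.i.d.\ noise \cite[Theorem 2 and Corollary 2]{Magsino2026}. Part (c) sharpens \cite[Theorem 3]{Magsino2026}, whose bound for Gaussian noise has an additional term $\sigma\sqrt{\pi}\,|X|$ that does not decay with $M$.

\begin{thm}\label{signal}
Let $y=x+n$, where $x$ is deterministic and $L$-periodic, and let $n$, $M$ and $f$ be as in Theorem~\ref{main}. Then
\begin{itemize}
\item[a.] $\displaystyle \E(P_y)=|X|^2$,
\item[b.] $\displaystyle \Var(P_y)=\frac{2\sigma^2|X|^2}{M}+\frac{\sigma^4}{2M}$,
\item[c.] $\displaystyle 0\leq\E|P_y|-|X|^2\leq\frac{\sigma^2}{\sqrt{2M}}$.
\end{itemize}
\end{thm}

\begin{proof}
Substituting $Y_m=X+N_m$ in \eqref{def} gives
\begin{equation}
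P_y-|X|^2=\frac1M\sum_{m=0}^{M-1}\bigl(X^*N_m+XN_m^*\bigr)+P_n.
\end{equation}
Every term on the right has mean zero, which proves (a). By independence and \eqref{moments}, the $2M$ variables $N_m,N_m^*$ are pairwise orthogonal with mean squared modulus $\sigma^2$. They are also orthogonal to each product $N_jN_k^*$ in $P_n$, because at least one of $j,k$ differs from $m$, and that window contributes a factor of mean zero. Hence $\Var(P_y)=2M\sigma^2|X|^2/M^2+\Var(P_n)$, which is (b). Finally, since $M\geq\sqrt{2M}$,
\begin{equation}
(\E|P_y|)^2\leq\E(P_y^2)=|X|^4+\frac{2\sigma^2|X|^2}{M}+\frac{\sigma^4}{2M}
\leq\Bigl(|X|^2+\frac{\sigma^2}{\sqrt{2M}}\Bigr)^2.
\end{equation}
Together with $\E|P_y|\geq\E(P_y)=|X|^2$, this proves (c).
\end{proof}

\section{Discussion and Future Work}\label{discussion}
The restrictions on $M$ and $f$ are those of \cite{Magsino2026}, and for $\sigma>0$ neither can be dropped from Theorem~\ref{main}(b). If $M=2$ and $f\neq0,L/2$, then $P_n$ is the average of only two orthogonal products, so its variance is $\sigma^4/2$. If $M\geq3$ and $f$ is $0$ or $L/2$, then the $N_m$ are real and $P_n$ is the average of the $M$ products $N_mN_{m+1}$. Any two of these involve some window exactly once, so they are orthogonal and the variance is $\sigma^4/M$. In both cases the $2M$ summands coincide in pairs and the variance doubles.

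Gaussianity, on the other hand, plays no role. It is suggested in \cite[Sections 3.2 and 5]{Magsino2026} that other noise distributions would call for fourth cumulants. Since no window occurs more than twice in \eqref{orth}, finite variance is enough for independent samples. Theorem~\ref{main} therefore proves the noise floor bound for the Laplace and uniform noise simulated in \cite[Section 4.5]{Magsino2026}. For example, with $\sigma=1$ and $M=100$ the mean magnitudes reported there are $0.0560$ and $0.0566$, and the bound is $1/\sqrt{200}\approx0.0707$.

Our theorems do not cover the autoregressive noise simulated in the same section, nor overlapping windows. When neighboring windows are dependent, the products $N_jN_k^*$ need not be centered or orthogonal. Estimating their means and inner products would be the next step toward a version of Theorem~\ref{main} in those settings.

\end{document}
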